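# Dimension-Free Query Complexity of Group-Feature Importance at Randomly Perturbed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The most important group of $k$ features for a prediction is the one whose perturbation increases the loss the most. Saliency methods approximate this group by optimizing a Taylor surrogate of the loss, because exhaustive search over $d$ features must examine about $d^k$ groups. We study the problem for the true loss, at an input in $[0,1]^d$ obtained from a known sample by redrawing each feature uniformly with probability $\alpha$. Our only quantitative assumption is that the gradient norm on such inputs is at most $L$ in $L_p$, for $p$ of order $k\log(2k/(\alpha\epsilon))$.

First, we show that a perturbation within $\epsilon L$ of the global optimum can be found, with high probability, from $(\mathrm{poly}(p)/(\alpha\epsilon^3))^k$ evaluations of the loss and its gradient. This number does not depend on $d$ or on the architecture. Thresholded noisy gradients also identify a set of features, of size independent of $d$, that accounts for every $k$-sparse perturbation up to the same error.

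Second, we prove a lower bound that holds even when each query reveals derivatives of all orders. For 1-Lipschitz losses, fixed $k$, small $\epsilon$ and no additional norm constraint, the query complexity is $(\min\{d,1/(\alpha\epsilon^2)\}/\epsilon)^k$ up to factors polylogarithmic in $1/(\alpha\epsilon)$.

## 1 Introduction

A saliency map is meant to show which input features are responsible for a prediction. Singla, Wallace, Feng and Feizi (2019) made this precise for groups of features: among all perturbations of bounded norm that change at most $k$ features, find the one with the largest loss. This problem is both non-concave and combinatorial. Existing approaches simplify it in one of two ways:

- **Replacing the loss.** Gradient methods linearize the loss (Simonyan et al., 2013). The CAFO and CASO methods of Singla et al. optimize its first- and second-order Taylor expansions with an $L_1$ penalty. Other methods average over noise (Smilkov et al., 2017). The optimum of such a surrogate need not be near-optimal for the network itself.
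- **Restricting the model.** Provably efficient searches for sparse perturbations are known for linear models (Croce et al., 2022) and for monotone Boolean-valued models of low sensitivity (Blanc et al., 2022).

Some concession is necessary. At a worst-case input, even a 1-Lipschitz loss can hide its only important group among $\binom dk$ candidates. We keep the loss and the model, and instead allow a small random perturbation of the input, as in smoothed analysis (Spielman & Teng, 2004). This removes the dimension from the query complexity.

**Theorem 1 (informal version).** *Fix $k$ and a small $\epsilon$. Redraw each feature of a known sample in $[0,1]^d$ uniformly with probability $\alpha$. For every 1-Lipschitz loss, with high probability, the most important group of $k$ features at the resulting input can be found to within $\epsilon$ from $\tilde O((\alpha\epsilon^3)^{-k})$ value and gradient queries. If $d\ge 1/(\alpha\epsilon^2)$ and the perturbation has no norm constraint, then $\Omega((\alpha\epsilon^3)^{-k})$ queries are necessary in the worst case over the loss and the sample, even with derivatives of all orders.*

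The formal versions are Theorems 3 and 4. The upper bound does not use a global Lipschitz constant. It needs only one moment of the gradient norm on noisy copies of the sample.

These results address both questions raised by Singla et al. Feature interactions cannot be ignored, but at a typical noisy input all significant interactions of order at most $k$ involve a bounded set of features. Higher-order derivatives can save at most logarithmic factors in the worst-case number of queries, for fixed $k$.

The key step is a uniform stability theorem (Theorem 2). A typical input is stable under a little extra noise, by the Poincaré inequality. We prove that all of its $k$-sparse perturbations are stable simultaneously, at a noise rate independent of $d$. A noisy copy of the input therefore reveals the effect of any group it happens to move correctly, although it also moves a constant fraction of the other features.

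## 2 Problem Setup and Notation

Fix a trained network and a label, and let $f:[0,1]^d\to\mathbb R$ be the loss as a function of the input. We assume that $f$ is Lipschitz, but its Lipschitz constant does not enter Theorems 2 and 3. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $1\le k\le d$.

**Definition 1 (Group-feature importance; Singla et al., 2019).** Let $B_k(x)=\{y\in[0,1]^d:\|y-x\|_0\le k\}$. A point $y\in B_k(x)$ is *feasible* if $|y-x|\le\rho$. The group-feature importance is
$$I^{k,\rho}(x)=\max\{f(y): y\text{ feasible}\}.$$

For $A\subseteq[d]$, let $y^A$ be the point that equals $y$ on $A$ and $x$ elsewhere.

**Definition 2 (Noisy input).** Fix a sample $\bar x\in[0,1]^d$ and a noise rate $\alpha$. The input $x$ is drawn from
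$$\mu=\bigotimes_{i=1}^d\mu_i,\qquad \mu_i=(1-\alpha)\,\delta_{\bar x_i}+\alpha\,\mathrm{Unif}[0,1].$$
The algorithm is given $\bar x$, $\alpha$ and $x$. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$.

A coordinate $i$ is *free* at $y$ if $y_i\ne\bar x_i$. For a Lipschitz function $g$, let $\nabla^\circ g(y)$ be its gradient in the free coordinates, with zeros elsewhere. This gradient exists $\mu$-almost everywhere, by Rademacher's theorem on each coordinate plane through $\bar x$. Our assumption is
$$\big(\mathbb E_{y\sim\mu}|\nabla^\circ f(y)|^p\big)^{1/p}\le L. \tag{1}$$
An $L$-Lipschitz loss satisfies (1) for every $p$. A *value query* returns $f(y)$, and a *gradient query* returns $\nabla^\circ f(y)$.

**Definition 3 (Noisy copy).** To form $N_ty$, *touch* each coordinate of $y$ independently with probability $1-e^{-t}$, and redraw each touched coordinate $i$ from $\mu_i$. Write $P_tg(y)=\mathbb E\,g(N_ty)$.

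The operators $P_t$ form a semigroup that preserves $\mu$.

## 3 The Impact of Input Noise

We first bound the effect of extra noise at a random point. Let
$$V_t(y)=\mathbb E\,|f(N_ty)-f(y)|^{1/2}.$$

**Proposition 1.** *If (1) holds with $p\ge3$, then $\|V_t\|_p\le C\,(Lp\sqrt t)^{1/2}$ for all $t>0$.*

The noise is averaged before the $L_p$ norm is taken. This order matters: a single touched coordinate can change $f$ by a constant, so the joint $L_p$ norm may decay only like $t^{1/p}$.

The next theorem passes from one random point to all of $B_k(x)$. Let $y$ agree with $x$ outside a set $S$. A choice of *windows* for $(y,S)$ is a family of closed intervals $W_i\subseteq[0,1]$, $i\in S$, each of length $h$, with $y_i\in W_i$.

**Theorem 2 (Uniform stability).** *Let $0<\alpha,h\le 1$ and $0<t\le1/k$. Suppose (1) holds with*
$$p\ge\max\{24k,\ k\log(4/(\alpha th))\}.$$
*Then every $x$ outside a set of $\mu$-measure at most $4e^{-p}$ has the following two properties.*

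*(a) $\mathbb E\,|\nabla^\circ f(N_tx)|^p\le(eL)^p$.*

*(b) Take any $S$ with $|S|\le k$, any $y$ agreeing with $x$ outside $S$, and any windows for $(y,S)$. Let $Z$ have independent coordinates, uniform on $W_i$ for $i\in S$ and distributed as in $N_tx$ for $i\notin S$. Then*
$$\mathbb E\,|f(Z)-f(y)|^{1/2}\le C\big(L(p\sqrt t+h\sqrt k)\big)^{1/2}.$$

A union bound over the sets $S$ would introduce $\log d$. The proof avoids this because the laws of all the vectors $Z$ are bounded by the same dimension-free multiple of one measure, the law of $N_tx$. We use this fact at a geometric sequence of noise rates and window sizes (Appendix A.2).

## 4 The Impact of Group-Features

### 4.1 A Dimension-Free Guarantee

**Theorem 3.** *There are absolute constants $C_0,C$ such that the following holds. Let $\alpha,\epsilon\in(0,1]$ and $\rho\ge0$. Suppose (1) holds for known $L$ and $p$, with $p\ge C_0k\log(2k/(\alpha\epsilon))$. Put*
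$$Q=\left(\frac{Cp^{15}}{\alpha\epsilon^3}\right)^{k}.$$
*The algorithm of Section 4.2 makes at most $Q$ value and gradient queries and uses $O(dQ)$ further arithmetic operations. With probability at least $1-2^{-p}$ over $x\sim\mu$ and its own randomness, it returns:*

*(a) a set $J$ of at most $Q/\epsilon^2$ features such that*
$$|f(y)-f(y^J)|\le\epsilon L\qquad\text{for every }y\in B_k(x);$$

*(b) a feasible point $\hat y$ with $f(\hat y)\ge I^{k,\rho}(x)-\epsilon L$.*

*Conclusion (b) can also be obtained from $Q\log(2d)$ value queries and no gradient queries.*

Part (a) says that, on $B_k(x)$, the loss is uniformly close to a function of boundedly many features. No global statement of this kind is possible, as the function $d^{-1/2}\sum_iy_i$ shows.

The theorem also applies when $f$ is the largest incorrect logit minus the correct logit. If $f(\hat y)>0$, then $\hat y$ is a sparse adversarial example for $x$. If $f(\hat y)<-\epsilon L$, then no feasible adversarial example exists, outside the stated failure event.

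When the inputs are already random enough, no noise has to be added.

**Corollary 1.** *Let $\nu$ be a known product distribution whose marginals have densities at least $\alpha$ on $[0,1]$. Suppose $\mathbb E_\nu|\nabla f|^p\le L^p$, with $p$ as in Theorem 3. For $x\sim\nu$, conclusions (a) and (b) can be achieved with $Q$ queries, error $2\epsilon L$, and probability at least $1-2^{1-p}$.*

### 4.2 The Algorithm

Rescale $f$ so that $L=1$. For a small absolute constant $c_0$, set
$$\delta=\frac{\epsilon}{2k},\quad h=\frac{c_0\delta}{k^3},\quad t=\Big(\frac{c_0\delta}{k^2p}\Big)^2,\quad \eta=1-e^{-t},\quad \pi_0=(\alpha\eta h)^k,\quad n=\Big\lceil\frac{4p}{\pi_0}\Big\rceil. \tag{2}$$

**Screening.** Draw $n$ independent copies $Y=N_tx$. A copy *flags* feature $i$ if $|\nabla_i^\circ f(Y)|>\delta/4$. Let $J$ be the set of features flagged by at least one copy. Stop and report failure if $|J|>16e^4n/\delta^2$.

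**Search.** Put $r=\lceil Ck\log(2|J|+2)\rceil$, and run the following trial $n$ times independently.

1. Draw $Y=N_tx$ and evaluate $f(Y)$.
2. Run $r$ independent tests. A test draws a set $D$ containing each feature independently with probability $1/(2k)$, and evaluates $f(Y^{[d]\setminus D})$. It *passes* if this value is at least $f(Y)-\delta/2$.
3. The *score* of $j\in J$ is the fraction of the $r$ tests that both pass and have $j\in D$. Let $\hat S$ be the set of $j\in J$ with score below $1/(8k)$.
4. If $Y^{\hat S}$ is feasible, evaluate it and keep it as a candidate.

Return the point with the largest loss among $x$ and the candidates.

The CAFO solution is a multiple of the soft-thresholded gradient. Screening therefore takes the union of the supports of CAFO maps at noisy copies of $x$, restricted to free coordinates. SmoothGrad also uses noisy gradients, but it averages them, which can erase a feature that matters only together with others. The search stage is a form of noisy group testing.

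## 5 The Impact of Higher-Order Derivatives

A *local query* at $y$ may return any information that is the same for all functions agreeing with $f$ in a neighborhood of $y$. This includes the value, the gradient, the Hessian and all higher derivatives.

**Theorem 4.** *Let $\bar x=0$, $\alpha\in[0,1]$, $\rho\ge\sqrt k$ and $0<\epsilon\le c/k$. Suppose a randomized adaptive algorithm makes at most $Q$ local queries. Suppose that for every 1-Lipschitz $f$ it returns a feasible point with loss at least $I^{k,\rho}(x)-\epsilon$, with probability at least $2/3$ over $x\sim\mu$ and its own randomness. Then*
$$Q+1\ \ge\ \left(\frac{c\,\min\{d,\ 1/(\alpha\epsilon^2)\}}{k^6\,\epsilon}\right)^{k}.$$
*This remains true if $f$ is restricted to 1-Lipschitz cross-entropy losses of two-class ReLU networks of unrestricted size.*

For a 1-Lipschitz loss, exhaustive search on a grid of spacing $\epsilon/\sqrt k$ anchored at $x$ uses at most $(Cd\sqrt k/\epsilon)^k$ queries. Together with Theorems 3 and 4, this gives the following.

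**Corollary 2.** *Fix $k$, and let $\rho\ge\sqrt k$, $\alpha\in(0,1]$ and $\epsilon\le c/k$. In the worst case over $\bar x$ and over 1-Lipschitz losses, the query complexity is*
$$\left(\frac{\min\{d,\ 1/(\alpha\epsilon^2)\}}{\epsilon}\right)^{k}$$
*up to factors polylogarithmic in $1/(\alpha\epsilon)$. This holds both for value and gradient queries and for arbitrary local queries.*

Thus noise replaces the dimension $d$ by the effective dimension $1/(\alpha\epsilon^2)$. The case $\alpha=0$ of Theorem 4 shows that some noise is necessary.

A moment of order at least $k$ is necessary as well. Consider a cone of height one and radius $s$ that depends on $k$ fixed features, with its center away from $\bar x$ in each of them. It satisfies $\mathbb E|\nabla^\circ f|^p=O(s^{k-p})$. For $p<k$ this tends to zero with $s$, while the cone becomes arbitrarily hard to locate.

## 6 Comparison with Earlier Guarantees

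**Low-sensitivity models.** The closest earlier algorithm is that of Blanc et al. (2022). For a monotone Boolean-valued model of maximum sensitivity $s$, it finds an optimal counterfactual at Hamming distance $k$ with $s^{O(k)}\log d$ queries, at every input. Low maximum sensitivity also limits the number of disjoint small sensitive blocks (Kenyon & Kutin, 2004) and implies noise stability at every point (Gopalan et al., 2016). Our setting has neither monotonicity nor a pointwise sensitivity bound. The 1-Lipschitz function $|y-y_0|$ is sensitive to all $d$ features at $y_0$.

**Dimension reduction.** Austin (2016) approximates a function in mean by a function of few coordinates, assuming a bound on the $\ell_1$ norm of its gradient. Theorem 3(a) uses the Euclidean norm and gives a uniform approximation on $B_k(x)$. Diakonikolas et al. (2023) use gradients of a smoothed function to reduce dimension in agnostic learning, where the error is again an average.

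**Randomized smoothing.** Cohen et al. (2019) and Mohapatra et al. (2020) certify a noise-averaged classifier. Here the noise is drawn once, the perturbation may depend on it, and the loss is that of the original network.

**Techniques.** Proposition 1 is a pseudo-Poincaré inequality in the spirit of Ledoux (2003), for a jump semigroup. The chaining in Theorem 2 is modeled on the classical proof of Morrey's inequality. Theorem 4 builds on the standard hidden-bump argument for Lipschitz optimization.

## 7 Conclusion and Future Work

At a randomly perturbed input, and under a moment bound on the gradient, group-feature importance can be approximated for the true loss with a number of queries independent of the dimension. For fixed $k$, the dependence on the accuracy and the noise rate is optimal up to logarithms, even among methods that use higher derivatives.

Several limitations remain. The guarantee concerns the noisy input $x$, and the algorithm must know $\bar x$ or the product distribution. The error is measured against the gradient norm. The bound improves on exhaustive search only when $d$ is well above $1/(\alpha\epsilon^2)$, and we have not optimized the constants or the power of $p$. Sharp bounds for growing $k$, and for Gaussian noise, are left open.

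# Appendix

## A Proofs

In A.1–A.3 we rescale $f$ so that $L=1$.

### A.1 Proof of Proposition 1

Let $Y\sim\mu$ and $Y'=N_tY$, so that $Y'\sim\mu$ as well.

**An $L_2$ estimate.** Every complex-valued Lipschitz function $g$ satisfies
$$\mathbb E|g(Y')-g(Y)|^2\le2t\,\mathbb E|\nabla^\circ g(Y)|^2. \tag{3}$$
To see this, use the orthogonal decomposition $g=\sum_Sg_S$ on a product space, for which $P_tg_S=e^{-t|S|}g_S$ (O'Donnell, 2014, Chapter 8). The left side of (3) equals
$$2\sum_S(1-e^{-t|S|})\|g_S\|_2^2\le2t\sum_S|S|\,\|g_S\|_2^2=2t\sum_i\mathbb E\,\mathrm{Var}_{\mu_i}(g).$$
With the other coordinates fixed,
$$\mathrm{Var}_{\mu_i}(g)\le\alpha\int_0^1|g(u)-g(\bar x_i)|^2du\le\alpha\int_0^1|g'(u)|^2du=\mathbb E_{\mu_i}|\nabla_i^\circ g|^2 .$$
Summing over $i$ gives (3).

**One frequency.** For $\theta>0$ define
$$q(y)=\mathbb E\big[1-\cos\big(\theta(f(N_ty)-f(y))\big)\big]=\tfrac12\,\mathbb E\big|e^{\mathrm i\theta f(N_ty)}-e^{\mathrm i\theta f(y)}\big|^2 .$$
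This function is Lipschitz and takes values in $[0,2]$.

Fix the touched set and the redrawn values. The gradient of $y\mapsto f(N_ty)$ in the free coordinates of $y$ is then a subvector of $\nabla^\circ f(N_ty)$. The latter exists almost surely for almost every $y$, because $Y'\sim\mu$. Differentiating under the expectation, and using Cauchy–Schwarz with $\sin^2a\le2(1-\cos a)$, we obtain almost everywhere
$$|\nabla^\circ q|\le\theta\sqrt{2q}\;G,\qquad G:=|\nabla^\circ f|+\big(P_t|\nabla^\circ f|^2\big)^{1/2}.$$
By Jensen's inequality and (1), $\|G\|_p\le2$.

Put $\varphi=q^{(p-1)/2}$ and $u=\varphi e^{\mathrm i\theta f}$. Both are Lipschitz because $p\ge3$. They satisfy
$$|\nabla^\circ\varphi|^2\le\tfrac12(p-1)^2\theta^2q^{p-2}G^2,\qquad|\nabla^\circ u|^2=|\nabla^\circ\varphi|^2+\theta^2\varphi^2|\nabla^\circ f|^2 .$$
By the triangle inequality,
$$\varphi(Y)\,\big|e^{\mathrm i\theta f(Y')}-e^{\mathrm i\theta f(Y)}\big|\le|u(Y')-u(Y)|+|\varphi(Y')-\varphi(Y)|.$$
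The square of the left side has expectation $2\,\mathbb Eq^p$. Apply (3) to $u$ and to $\varphi$, and use $\varphi^2\le2q^{p-2}$ and $(p-1)^2+2\le p^2$. This gives
$$\mathbb Eq^p\le2t\,\mathbb E\big[2|\nabla^\circ\varphi|^2+\theta^2\varphi^2|\nabla^\circ f|^2\big]\le2t\theta^2p^2\,\mathbb E[q^{p-2}G^2]\le8t\theta^2p^2\|q\|_p^{p-2},$$
where the last step is Hölder's inequality. Hence $\|q\|_p\le\min\{2,\,3p\theta\sqrt t\}$.

**Integrating over frequencies.** By scaling, $|a|^{1/2}$ is a constant multiple of $\int_0^\infty(1-\cos\theta a)\,\theta^{-3/2}d\theta$. Minkowski's inequality now gives
$$\|V_t\|_p\le C\int_0^\infty\min\{2,3p\theta\sqrt t\}\,\theta^{-3/2}d\theta\le C(p\sqrt t)^{1/2}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Let $t_j=2^{-j}t$. Let $H=|\nabla^\circ f|$, with $H=\infty$ on the null set where $f$ is not differentiable in the free coordinates.

Since $P_{t_j}$ preserves $\mu$, Markov's inequality shows that, outside a set of measure at most $2\sum_{j\ge0}2^{-j}e^{-p}=4e^{-p}$,
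$$P_{t_j}(H^p)(x)\le2^je^p,\qquad P_{t_j}(V_{t_j}^p)(x)\le2^je^p\|V_{t_j}\|_p^p\qquad\text{for all }j\ge0. \tag{4}$$
Fix $x$ satisfying (4). The case $j=0$ gives (a).

For (b), fix $S$, $y$ and the windows, and let $U$ be uniform on $\prod_{i\in S}W_i$. For $s\in(0,1]$, let $Z(s,\tau)$ equal $y_S+s(U-y_S)$ on $S$ and an independent $N_\tau x$ outside $S$. Then $Z=Z(1,t)$.

**Domination.** Suppose $s\ge2^{-j-1}$. For $i\in S$, coordinate $i$ of $Z(s,t_j)$ has density at most $2^{j+1}/h$. The law of coordinate $i$ of $N_{t_j}x$ is at least $\alpha t_j/2$ times Lebesgue measure. So the law of $Z(s,t_j)$ is at most
$$\big(4^{j+1}/(\alpha th)\big)^k\le e^p4^{jk}$$
times the law of $N_{t_j}x$. Since $(2k+1)/p\le1/8$, Jensen's inequality and (4) give
$$\mathbb E\,H(Z(s,t_j))\le e^22^{j/8},\qquad\mathbb E\,V_{t_j}(Z(s,t_j))\le e^22^{j/8}\|V_{t_j}\|_p. \tag{5}$$

**Halving the windows.** Use the same $U$ and the same noise for all $s$. For each $s\ge 2^{-j-1}$, almost surely the coordinates in $S$ are free at $Z(s,t_j)$ and $H$ is finite there. The map $s\mapsto f(Z(s,t_j))$ is Lipschitz, and $|U-y_S|\le h\sqrt k$. By Fubini's theorem and (5),
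$$\mathbb E\big|f(Z(2^{-j},t_j))-f(Z(2^{-j-1},t_j))\big|\le h\sqrt k\int_{2^{-j-1}}^{2^{-j}}\mathbb E\,H(Z(s,t_j))\,ds\le C2^{-7j/8}h\sqrt k. \tag{6}$$

**Halving the noise.** Since $t_j=2t_{j+1}$, we can generate $Z(2^{-j-1},t_j)$ from $Z(2^{-j-1},t_{j+1})$ by applying $N_{t_{j+1}}$ conditioned on not touching $S$. The conditioning event has probability at least $e^{-kt}\ge1/e$. Under this coupling, (5) and Proposition 1 give
$$\mathbb E\big|f(Z(2^{-j-1},t_j))-f(Z(2^{-j-1},t_{j+1}))\big|^{1/2}\le e\,\mathbb E\,V_{t_{j+1}}(Z(2^{-j-1},t_{j+1}))\le C2^{-j/8}(p\sqrt t)^{1/2}. \tag{7}$$

**Summation.** Let $a_j=\mathbb E|f(Z(2^{-j},t_j))-f(y)|^{1/2}$. The function $|\cdot|^{1/2}$ is subadditive, so (6), Jensen's inequality and (7) give
$$a_j\le a_{j+1}+C2^{-j/8}(p\sqrt t+h\sqrt k)^{1/2}.$$
As $j\to\infty$, $Z(2^{-j},t_j)\to y$ in probability. Since $f$ is bounded and continuous, $a_j\to0$. Summing over $j$ gives the required bound on $a_0$. $\blacksquare$

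### A.3 Proof of Theorem 3

**Parameters.** Define $t'$ by $1-e^{-t'}=\eta\,(1-\frac1{2k})$. Then $\eta\ge t/2$ and $t/4\le t'\le t$. From (2),
$$th=\frac{c_0^3\epsilon^3}{8k^{10}p^2}.$$
We choose $c_0$ below and then take $C_0$ large in terms of $c_0$. Every $p\ge C_0k\log(2k/(\alpha\epsilon))$ then satisfies
$$p\ge24k,\qquad p\ge k\log\frac{16}{\alpha th},\qquad e^p\ge\frac{16e^4}{\delta^2}.$$
In particular $1/\pi_0\le e^p$, and Theorem 2 applies at both rates $t$ and $t'$. Fix an $x$ satisfying its conclusions at both rates. This excludes probability at most $8e^{-p}$.

**Two consequences of stability.** Let $y$ agree with $x$ outside $S$, where $|S|\le k$, and fix windows for $(y,S)$. For $A\subseteq S$ and $\tau\in\{t,t'\}$, let $Z^A_\tau$ be uniform in the windows on $A$, equal to $x$ on $S\setminus A$, and distributed as $N_\tau x$ outside $S$.

This is the vector of Theorem 2(b) for $(y^A,A)$, conditioned on not touching $S\setminus A$. That event has probability at least $1/e$. Also $p\sqrt\tau+h\sqrt k\le2c_0\delta/k^2$. For small enough $c_0$, Markov's inequality therefore gives
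$$\Pr\big(|f(Z^A_\tau)-f(y^A)|>\delta/8\big)\le\frac{C\sqrt{c_0}}k\le\gamma:=\frac1{1000k}. \tag{8}$$

Suppose $y$ and $y'$ both agree with $x$ outside $S$ and lie in the same windows on $S$. They define the same vector $Z^S_t$, so (8) implies
$$|f(y)-f(y')|\le\delta/4. \tag{9}$$

**Screening.** Call $i$ *relevant* if there is a $y\in B_k(x)$, with changed set $S=\{j:y_j\ne x_j\}$ containing $i$, such that $|f(y)-f(y^{S\setminus\{i\}})|\ge\delta$. We claim that one copy flags any given relevant $i$ with probability at least $\pi_0$.

Choose windows for such a $y$, and let $Z=Z^S_t$. Let $Z'$ be $Z$ with coordinate $i$ reset to $x_i$; it has the law of $Z_t^{S\setminus\{i\}}$. Let $Z''$ be $Z$ with coordinate $i$ redrawn uniformly from $[0,1]$. By the fundamental theorem of calculus and (8),
$$\mathbb E|\partial_if(Z'')|\ge\mathbb E|f(Z)-f(Z')|\ge(1-2\gamma)\tfrac34\delta\ge\delta/2 .$$
The law of $Z''$ is at most $h/\pi_0\le e^p$ times the law of $N_tx$, and coordinate $i$ is almost surely free at $Z''$. So Theorem 2(a) gives $(\mathbb E|\partial_if(Z'')|^p)^{1/p}\le e^2$.

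Let $w=\Pr(|\partial_if(Z'')|>\delta/4)$. Hölder's inequality gives $\delta/4\le e^2w^{1-1/p}$. Since $p-1\ge\log(4e^2/\delta)$, it follows that $w\ge\delta/(4e^3)$, which is at least $h$ for small $c_0$. By the same domination, $N_tx$ flags $i$ with probability at least $w\pi_0/h\ge\pi_0$. This proves the claim.

A copy $Y$ flags at most $16|\nabla^\circ f(Y)|^2/\delta^2$ features. By Theorem 2(a), this number has $L_{p/2}$ norm at most $16e^2/\delta^2$. There are two consequences.

- Taking expectations shows that there are at most $16e^2/(\delta^2\pi_0)\le e^{2p}$ relevant features. All of them lie in $J$, except with probability at most $e^{2p}(1-\pi_0)^n\le e^{-p}$.
- By the inequalities of Minkowski and Markov, $|J|\le16e^4n/\delta^2$, except with probability at most $e^{-p}$.

Assume both events hold. Given $y\in B_k(x)$, reset its changed coordinates outside $J$ one at a time. None of them is relevant, so each reset changes $f$ by less than $\delta$. Hence $|f(y)-f(y^J)|\le k\delta\le\epsilon$, which is the approximation in (a).

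**The target of the search.** Let $y_*$ maximize $f(y)-\delta\|y-x\|_0$ over feasible points. The maximum exists by upper semicontinuity. Let $S$ be the changed set of $y_*$. Resetting coordinates preserves feasibility, so
$$f(y_*)\ge I^{k,\rho}(x)-k\delta,\qquad f(y_*^A)\le f(y_*)-\delta\quad\text{for all }A\subsetneq S. \tag{10}$$
If $S$ is empty, then $x$ itself satisfies (b). Otherwise every $i\in S$ is relevant, so $S\subseteq J$.

Each $i\in S$ has $|y_{*i}-x_i|\ge h$. Otherwise one window would contain both $y_{*i}$ and $x_i$, and (9) would contradict (10). We may therefore choose $W_i$ between $x_i$ and $y_{*i}$, with $y_{*i}$ as an endpoint. Every point that lies in these windows on $S$ and equals $x$ elsewhere is feasible. By (9) and (10), its loss is at least
$$I^{k,\rho}(x)-k\delta-\delta/4\ge I^{k,\rho}(x)-\epsilon .$$

**One trial.** A trial *hits* if every $i\in S$ is touched, is redrawn from the uniform part of $\mu_i$, and lands in $W_i$. This has probability at least $\pi_0$. A trial that hits and finds $\hat S=S$ produces a candidate satisfying (b).

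Condition on a hit. Then $Y$ has the law of $Z^S_t$. Given also that $S\setminus D=A$, the point evaluated by a test has the law of $Z^A_{t'}$. Call the test *faulty* if its value differs from $f(y_*^{S\setminus D})$ by more than $\delta/8$.

By (8), a test is faulty with probability at most $\gamma$. By Markov's inequality and (8) again, with probability at least $1-32k\gamma-\gamma\ge1/2$ the point $Y$ satisfies
$$\Pr(\text{faulty}\mid Y)\le\frac1{32k},\qquad|f(Y)-f(y_*)|\le\frac\delta8 .$$
Fix such a $Y$. A non-faulty test with $D\cap S=\emptyset$ has value at least $f(Y)-\delta/4$, so it passes. By (10), a non-faulty test with $D\cap S\neq\emptyset$ has value at most $f(Y)-3\delta/4$, so it does not pass.

The expected score of $j\in S$ is therefore at most $1/(32k)$. The expected score of $j\notin S$ is at least
$$\frac1{2k}\Big(1-\frac1{2k}\Big)^k-\frac1{32k}\ge\frac7{32k}.$$
By the multiplicative Chernoff bound, each $j\in J$ falls on the wrong side of $1/(8k)$ with probability at most $e^{-cr/k}$. Our choice of $r$ gives $\hat S=S$ with probability at least $1/2$.

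Each trial thus succeeds with probability at least $\pi_0/4$, and all $n$ trials fail with probability at most $e^{-p}$.

**Totals.** The overall failure probability is at most $11e^{-p}\le2^{-p}$. Whenever the search runs, $|J|\le e^{3p}$, so $r=O(kp)$. The number of queries is $O(nr)=O(kp^2/\pi_0)$, and $|J|=O(k^2p/(\epsilon^2\pi_0))$. Since $k\le p$ and
$$\frac1{\pi_0}\le\Big(\frac{Ck^{10}p^2}{\alpha\epsilon^3}\Big)^k,$$
these quantities are at most $Q$ and $Q/\epsilon^2$, respectively. Each query needs $O(d)$ further operations.

For the version without gradients, skip the screening and take $J=[d]$. Then $r=O(k\log(2d))$, and the analysis of the search is unchanged. $\blacksquare$

### A.4 Proof of Corollary 1

Write $\nu_i=(1-\alpha)\nu_i'+\alpha\,\mathrm{Unif}[0,1]$ for probability measures $\nu'_i$. If $\bar x\sim\bigotimes_i\nu_i'$ and $x$ is then drawn as in Definition 2, we have $x\sim\nu$. Given $x$, the algorithm draws $\bar x$ from its conditional law, one coordinate at a time.

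The average over $\bar x$ of $\mathbb E_\mu|\nabla^\circ f|^p$ is at most $L^p$. By Markov's inequality, (1) holds with $2L$ in place of $L$, except with probability $2^{-p}$. Now apply Theorem 3 conditionally on $\bar x$. $\blacksquare$

### A.5 Proof of Theorem 4

We hide small bumps inside random intersections of slabs. A query that moves few features is unlikely to move the right ones. A query that moves many features is unlikely to stay in the slabs that contain $x$.

We use two known facts.

- Every continuous piecewise linear function on $\mathbb R^d$ with finitely many pieces is computed by a ReLU network (Arora et al., 2018).
- If $a$ is uniform on $[-1,1]^d$ and $v\ne0$, then $\langle a,v\rangle$ has density at most $1/(\sqrt2\,|v|)$. This restates the theorem that hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986).

**Construction.** The notation in this proof is independent of (2). Put
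$$\delta=8\epsilon,\qquad\xi=\frac1{500k},\qquad n=\lceil20\alpha d\rceil+k,$$
$$\kappa=\max\{3\delta,\ k/\sqrt n\},\qquad w=(6k+1)\kappa,\qquad R=\sqrt n+w+2\kappa .$$
The assumption $\epsilon\le c/k$ ensures $4\delta\le\xi$. Let $\Sigma=\{y\in[0,1]^d:\|y\|_0\le n\}$.

A random *cell* consists of the following independent choices:

- linear forms $\lambda_l(y)=\langle a_l,y\rangle/\sqrt n$ for $l=1,\dots,2k$, with $a_l$ uniform on $[-1,1]^d$;
- offsets $b_1,\dots,b_{2k}$, uniform on $[-R,R]$;
- a uniformly random set $S\subseteq[d]$ of size $k$, with uniform values $u\in[0,1]^S$.

The *target* of the cell is
$$\{y\in\Sigma:\ y_S=u,\ \ |\lambda_l(y)-b_l|\le w\text{ for all }l\}.$$
Draw $M=\lceil3(R/(w-\kappa))^{2k}\rceil$ independent cells, and let $E$ be the union of their targets. It is a finite union of polytopes.

Choose a polyhedral norm with $|v|/2\le\|v\|_*\le|v|$, and define
$$g(y)=\max\{0,\ \delta/2-\mathrm{dist}_*(y,E)\},\qquad f=\log(1+e^{g}).$$
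The function $g$ is piecewise linear and 1-Lipschitz. So $f$ is 1-Lipschitz, and it is the cross-entropy loss of a ReLU network with logits $(0,g)$ and the first class as label. On $E$ we have $f\ge\log2+\delta/4=\log2+2\epsilon$.

Say that $y$ *sees* a cell if $y$ is within Euclidean distance $\delta$ of its target. Removing cells that $y$ does not see leaves $f$ unchanged in a neighborhood of $y$. If $y$ sees no cell, then $f(y)=\log2$.

Let $y^\circ$ be a nearest point of $\Sigma$ to $y$. If $y$ sees a cell, then $y^\circ$ is within $2\delta$ of a point of its target. The difference of these two points has at most $2n$ nonzero entries, so each $\lambda_l$ differs between them by at most $2\sqrt2\,\delta\le\kappa$. Hence
$$|\lambda_l(y^\circ)-b_l|\le w+\kappa\ \text{ for all }l,\qquad|y_i^\circ-u_i|\le2\delta\ \text{ for all }i\in S. \tag{11}$$

**Cells around $x$.** By Markov's inequality, $\|x\|_0\le n-k$ with probability at least $19/20$. Fix such an $x$. Every $y\in B_k(x)$ is feasible, lies in $\Sigma$, and satisfies $|\lambda_l(y-x)|\le k/\sqrt n\le\kappa$. Call a cell

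- *inner* if $|\lambda_l(x)-b_l|\le w-\kappa$ for all $l$;
- *near* if $|\lambda_l(x)-b_l|\le w+2\kappa$ for all $l$;
- *degenerate* if $|u_i-x_i|\le\xi$ for some $i\in S$.

If a cell is inner, replacing $x_S$ by $u$ gives a feasible point of its target, so $I^{k,\rho}(x)\ge\log2+2\epsilon$. By (11), a feasible point can see only near cells.

We always have $|\lambda_l(x)|\le\sqrt n$. So, whatever the $a_l$ are, a cell is inner with probability $((w-\kappa)/R)^{2k}$ and near with probability $((w+2\kappa)/R)^{2k}$. In particular, conditioning on being near does not change the law of $(a_1,\dots,a_{2k},S,u)$. It also follows that:

- there is no inner cell with probability at most $e^{-3}<1/20$;
- the expected number of near cells is at most $4(1+\frac1{2k})^{2k}<11$;
- some near cell is degenerate with probability at most $11\cdot2k\xi<1/20$.

**One query.** Fix $y\in[0,1]^d$ and let $\sigma=|y^\circ-x|/\sqrt n$. Suppose that $y$ sees a near, non-degenerate cell. By (11), three events occur:

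1. $|\lambda_l(y^\circ-x)|\le2w+3\kappa$ for all $l$;
2. $S$ is contained in $\{i:|y_i^\circ-x_i|\ge\xi/2\}$, a set of size at most $4n\sigma^2/\xi^2$;
3. $|u_i-y_i^\circ|\le2\delta$ for all $i\in S$.

If $\sigma=0$, the second event is impossible. Otherwise, Ball's bound shows that the first event has probability at most $(4w/\sigma)^{2k}$. Conditionally on a cell being near, the probability that it is non-degenerate and seen by $y$ is therefore at most
$$\Big(\frac{4w}\sigma\Big)^{2k}\Big(\frac{4n\sigma^2}{\xi^2d}\Big)^k(4\delta)^k=\Big(\frac{256\,w^2n\delta}{\xi^2d}\Big)^k=:\beta .$$
This bound does not depend on $y$. Since $w^2n\le Ck^2(\alpha\delta^2d+k^2)$,
$$\beta\le\left(\frac{Ck^6\epsilon}{\min\{d,\ 1/(\alpha\epsilon^2)\}}\right)^k. \tag{12}$$

**Adaptive queries.** Fix the algorithm's random choices. Condition on which cells are near and on all the cells that are not near. The near cells remain independent, each with its conditional law.

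Let $f_0$ be the loss built from the cells that are not near. Running the algorithm on $f_0$ gives at most $Q$ query points and one output, all determined by the conditioning. If none of these points sees a near cell, the run on $f$ is identical. Its output is then either infeasible or has loss $\log2$. In either case the algorithm fails, provided an inner cell exists.

By a union bound, one of these points sees a near, non-degenerate cell with probability at most $11(Q+1)\beta$. The success probability, averaged over the random loss, is thus at most
$$\tfrac3{20}+11(Q+1)\beta .$$
It must be at least $2/3$, so $Q+1\ge1/(22\beta)$. The theorem follows from (12). $\blacksquare$
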